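# Rank and Spectral Convergence Rates of Damped Greedy SR1 With Trust Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known explicit rates of Greedy SR1 methods assume strong convexity and deteriorate with the dimension $n$. This paper gives a Trust Region method, DG-SR1-TR, which reads the Hessian diagonal and one greedily chosen Hessian column per iteration. It builds its model from a fixed matrix $A\succeq0$ by damped SR1 updates. If the objective is $C^2$, bounded below and has a Lipschitz gradient, the gradients tend to zero from every starting point. Suppose that a limit point $x_*$ is a local minimizer near which the Hessian is Lipschitz and the Polyak–Łojasiewicz inequality holds, and that $K=\nabla^2f(x_*)-A$ is positive semidefinite and nonzero. The choice $A=0$ is always allowed. We bound the residuals explicitly by the principal minors of $K$, without assuming convexity or isolated minimizers. Convergence is Q-superlinear, and its exact R-order is the positive root of $\omega^r=\omega^{r-1}+1$, where $r=\operatorname{rank}K$. Geometric or algebraic decay of the eigenvalues of $K$ gives the same type of decay for the residual ratios. For strongly convex functions with Lipschitz Hessian, the bounds start at an explicit iteration that depends on $n$ only logarithmically.

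**Keywords:** superlinear convergence; Greedy SR1 method; Trust Region method; Hessian rank; Polyak–Łojasiewicz inequality.

## 1. Introduction

### 1.1. Background

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is smooth and need not be convex. Greedy Quasi-Newton methods update an approximation of the Hessian along the basis vector that promises the most progress. Rodomanov and Nesterov [2] introduced them and proved explicit local rates for strongly convex functions. Lin, Ye and Zhang [3] removed the condition number $\kappa$ from the contraction factor. There are also block [4], limited-memory [5] and globally convergent [6,7] variants.

Xia and Wu [1] placed Greedy SR1 in a Trust Region framework. They assume strong convexity and a Lipschitz gradient and Hessian. Their main result, Theorem 3.3 of [1], states that their algorithm GR-SR1-TR satisfies

$$\lambda_f(x_k)\le O\big((1-1/n)^{k/2}\big)\,\lambda_f(x_{k-1})\tag{2}$$

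for large $k$, where $\lambda_f$ is the Newton decrement. The starting iteration is not quantified, and their greedy rule uses every column of the Hessian.

The strongest related guarantee we know is due to Kumada, Marumo and Takeda [8]. Let $\omega_r$ be the positive root of

$$\omega^r=\omega^{r-1}+1.\tag{3}$$

Thus $\omega_1=2$, and $\omega_r$ decreases to $1$ with $\omega_r-1\sim(\ln r)/r$. For strongly convex functions, their BFGS method converges like $\exp(-c\,\omega_n^k)$ after $\tilde O(n+\kappa)$ iterations, provided that exact extreme generalized eigenpairs are computed at every step. A similar local order is known for an adjoint Broyden method [9].

These bounds are governed by $n$, even when the Hessian is a known matrix plus a term of low rank. They also exclude singular minimizers. Other methods can exploit such structure. Conjugate gradients benefit from eigenvalue decay on linear problems [10]. Trust Region methods with inner conjugate gradient iterations converge superlinearly under the Polyak–Łojasiewicz (PL) inequality [11]. For underdetermined systems of $r$ equations, randomized quasi-Gauss–Newton methods have local expected residual ratios $O((1-1/r)^k)$ [12]. Our aim is to obtain rank and spectral rates from one Hessian column per iteration.

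### 1.2. Contributions

We modify GR-SR1-TR so that the Hessian is approximated from below, starting at a matrix $A$, and old columns are damped more strongly than recent ones. The rates require a limit point $x_*$ that is a local minimizer, with the PL inequality and a Lipschitz Hessian nearby, and $0\ne K=\nabla^2f(x_*)-A\succeq0$. The precise assumptions are (A1)–(A3) in Section 3.

1. Theorem 3.2 bounds the residuals and their successive ratios by the principal minors of $K$.
2. If $r=\operatorname{rank}K$, the factor $(1-1/n)^{k/2}$ in (2) improves to $\exp(-c\,\omega_r^k)$, and the R-order is exactly $\omega_r$ (Theorem 3.3).
3. If the eigenvalues of $K$ decay like $\eta^i$ or $i^{-\alpha}$, the ratios decay like $\eta^{k/4}$ or $k^{-\alpha}$, with $k$ counted from a starting index and a prefactor proportional to $n$ (Theorem 3.4). A bound of the form (2) is the case of no decay.
4. For strongly convex functions with Lipschitz Hessian, the starting index is explicit (Lemma 3.2). Under the assumptions of [1], the doubly exponential phase begins after $\tilde O(\kappa)+2r$ iterations.

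The order exceeds that of [8] whenever $r<n$. For strongly convex $f$, this requires a known matrix $A\preceq\nabla^2f(x_*)$ that makes $K$ singular, such as the Hessian of a regularizer. When $r=n$, we obtain the order of [8] without computing eigenvectors. Unlike [8], and like [1], we use the Lipschitz constant of the gradient.

Several ingredients come from earlier work. SR1 updates from below along coordinates are pivoted Cholesky steps [13]. Determinant bounds for greedy approximation of a fixed object appear in [14,15]. The matrix $R(D)$ below is a Gaussian posterior covariance, and its determinant identity is the information-gain identity used in [16]. A radius proportional to the gradient norm was proposed in [17], and diagonal shifts at singular minimizers were analyzed in [18]. The step added here is to control columns read at different iterates, whose errors have very different sizes, and to feed the determinant bound back into the iteration. No result of [1] is used in the proofs.

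### 1.3. Notations

Norms are Euclidean or spectral, and $e_i$ is the $i$-th basis vector. We write $g_k=\nabla f(x_k)$ and $G_k=\nabla^2f(x_k)$. The eigenvalues of $K\succeq0$ are $s_1\ge\dots\ge s_n$, and

$$v_m=\max_{|J|=m}\det K_{JJ}\le s_1\cdots s_m.\tag{4}$$

The inequality follows from eigenvalue interlacing. We put $v_0=1$ and $v_m=0$ for $m>n$. Empty products equal one.

We measure residuals by $\|g_k\|$, since $\lambda_f$ need not exist. If $\gamma I\preceq\nabla^2f\preceq LI$, the residual ratios in the two measures differ by a factor of at most $\sqrt{L/\gamma}$.

## 2. Spectral convergence of matrix differences

In this section the target matrix is $G=A+K$, where $A$ is known and $K\succeq0$. We use the damped update

$$SR1_\tau(G,B,s)=B+\frac{(G-B)ss^{\mathrm T}(G-B)}{s^{\mathrm T}(G-B)s+\tau},\tag{5}$$

which is the SR1 update when $\tau=0$.

Only approximate data on $G$ will be available. Let $h$ approximate its diagonal. Let $c_1,\dots,c_N$ approximate its columns with distinct indices $i(1),\dots,i(N)$, and assign them tolerances $0<\sigma_1\le\dots\le\sigma_N$. A *sweep* starts from $B^{(0)}=A$ and computes, for $l=1,2,\dots$,

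$$u_l=c_l-B^{(l-1)}e_{i(l)},\qquad \pi_l=e_{i(l)}^{\mathrm T}u_l+n\sigma_l,\qquad B^{(l)}=B^{(l-1)}+\frac{u_lu_l^{\mathrm T}}{\pi_l},\tag{6}$$

together with $b_l=\max_i(h_i-B^{(l)}_{ii})$. The sweep *fails* if it meets $\pi_l\le0$. Otherwise it stops at the first $m\ge1$ for which $m=N$ or $b_m\le\sigma_{m+1}$. It returns $B^{(m)}$, a correction $\nu$ and a greedy index $\bar\imath$:

$$\nu=2n(b_m+\sigma_m),\qquad \bar\imath\in\arg\max_i\,(h_i-B^{(m)}_{ii}).\tag{7}$$

To analyze the sweep, define for each diagonal matrix $D\succeq0$

$$R(D)=K^{1/2}(I+K^{1/2}DK^{1/2})^{-1}K^{1/2}.$$

**Lemma 2.1:** *Let $D,D'\succeq0$ be diagonal and $c\ge1$. Then*

$$R(D+D')\preceq R(D)\preceq\big(1+\|R(D)\|\,\|D'\|\big)R(D+D'),\tag{8}$$

$$R(D/c)\preceq cR(D),\qquad R(D)_{ii}D_{ii}\le1,\tag{9}$$

$$\det(I+K(D+D'))=\det(I+KD)\,\det(I+R(D)D').\tag{10}$$

**Proof:** By continuity we may assume $K\succ0$, so that $R(D)=(K^{-1}+D)^{-1}$. Then (8) follows from $0\preceq D'\preceq\|D'\|\|R(D)\|R(D)^{-1}$. The inequalities (9) follow from $K^{-1}+D/c\succeq(K^{-1}+D)/c$ and $D^{1/2}R(D)D^{1/2}\preceq I$. Finally, $I+K(D+D')=(I+KD)(I+R(D)D')$. □

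The next theorem shows that the sweep behaves as if its data were exact, up to absolute constants. It matters that the most accurate columns are processed first.

**Theorem 2.1:** *Suppose that $\sigma_1\le v_1$ and, for all $l$ and $i$,*

$$\|c_l-Ge_{i(l)}\|\le\sigma_l/30,\qquad |h_i-G_{ii}|\le\sigma_1/30.$$

*Put $R=R\big(\sum_{l=1}^Ne_{i(l)}e_{i(l)}^{\mathrm T}/(n\sigma_l)\big)$ and $p=\max_iR_{ii}$. Then the sweep does not fail, and*

$$\frac\nu3I\preceq B^{(m)}+\nu I-G\preceq\frac{61}{60}\nu I,\tag{11}$$

$$\max\{np,2\sigma_1\}\le\nu\le10np,\qquad R_{\bar\imath\bar\imath}\ge p/4.\tag{12}$$

**Proof:** Define $R^{(l)}$ and $p^{(l)}$ like $R$ and $p$, using only the first $l$ columns. Thus $R^{(0)}=K$ and $R^{(N)}=R$.

*Step 1: comparison with exact data.* Suppose that $\pi_1,\dots,\pi_{l-1}>0$. Let $P$, $U$ and $X$ have columns $e_{i(j)}$, $u_j$ and $c_j-Ae_{i(j)}$, respectively, for $j\le l$. Put $T=\operatorname{diag}(n\sigma_j)$ and $\Pi=\operatorname{diag}(\pi_j)$. Let $W$ be the symmetric matrix with $W_{jj'}=X_{i(j'),j}$ for $j\le j'$. Let $Y$ be unit lower triangular, with $Y_{j'j}=(u_j)_{i(j')}/\pi_j$ for $j<j'$.

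Formula (6) says that $X=UY^{\mathrm T}$. Hence, for $j\le j'$,

$$W_{jj'}=\sum_{t<j}Y_{j't}\pi_tY_{jt}+(u_j)_{i(j')}.$$

The last term equals $\pi_jY_{j'j}$ if $j<j'$ and $\pi_j-n\sigma_j$ if $j=j'$. Therefore

$$W+T=Y\Pi Y^{\mathrm T}.\tag{13}$$

Consider the quadratic forms

$$\Phi(y,z)=(y+Pz)^{\mathrm T}K(y+Pz)+z^{\mathrm T}Tz,$$

$$\hat\Phi(y,z)=y^{\mathrm T}Ky+2y^{\mathrm T}Xz+z^{\mathrm T}(W+T)z.$$

Put $Z=(z^{\mathrm T}Tz)^{1/2}$ and $z_{\ge j}=(z_j,\dots,z_l)$. Since $l\le n$ and the tolerances are nondecreasing,

$$\sum_j\sqrt{\sigma_j}\,|z_j|\le Z,\qquad \sqrt{\sigma_j}\,\|z_{\ge j}\|\le Z.$$

Column $j$ of $X-KP$ has norm at most $\sigma_j/30$, and the indices $i(j)$ are distinct. Consequently,

$$|\hat\Phi-\Phi|\le\frac1{15}\sum_j\sigma_j|z_j|\big(\|y\|+\|z_{\ge j}\|\big)\le\frac{Z(\sqrt{\sigma_l}\|y\|+Z)}{15}\le\frac{\Phi}{10}+\frac{\sigma_l}{30}\|y\|^2.\tag{14}$$

Taking $y=0$ gives $W+T\succ0$, so $\pi_l>0$ by (13). By induction, the sweep does not fail.

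Equation (13) also gives $B^{(l)}-A=X(W+T)^{-1}X^{\mathrm T}$. Thus $\min_z\hat\Phi=y^{\mathrm T}(G-B^{(l)})y$. The Woodbury identity gives $\min_z\Phi=y^{\mathrm T}R^{(l)}y$. Minimizing over $z$ in the two inequalities contained in (14) yields

$$0.9R^{(l)}-\frac{\sigma_l}{30}I\preceq G-B^{(l)}\preceq1.1R^{(l)}+\frac{\sigma_l}{30}I.\tag{15}$$

Including the error in $h$, we obtain

$$0.9R^{(l)}_{ii}-\frac{\sigma_l}{15}\le h_i-B^{(l)}_{ii}\le1.1R^{(l)}_{ii}+\frac{\sigma_l}{15}.\tag{16}$$

*Step 2: the stopping rule.* Since $\|R^{(l)}\|\le np^{(l)}$, inequality (8) gives

$$R\preceq R^{(l)}\preceq(1+p^{(l)}/\sigma_{l+1})R\qquad(0\le l<N).\tag{17}$$

We claim that $p^{(m-1)}\ge\sigma_m/1.2$. For $m=1$ this follows from $\sigma_1\le v_1$. For $m\ge2$ it follows from $b_{m-1}>\sigma_m$ and (16). By (17), $1/p\le1/p^{(m-1)}+1/\sigma_m\le2.2/\sigma_m$.

If $m<N$, then $b_m\le\sigma_{m+1}$, so (16) gives $p^{(m)}\le1.2\sigma_{m+1}$, and we apply (17). If $m=N$, then $R^{(m)}=R$. In both cases,

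$$\sigma_m\le2.2p,\qquad R\preceq R^{(m)}\preceq2.2R.\tag{18}$$

*Step 3: conclusion.* By (16) and (18), $0.75p\le b_m\le2.57p$. This proves the bounds on $\nu$, and also $\nu\ge2\sigma_m$. Moreover,

$$2.42R_{\bar\imath\bar\imath}\ge1.1R^{(m)}_{\bar\imath\bar\imath}\ge b_m-\frac{\sigma_m}{15}\ge\Big(0.9-\frac{4.4}{15}\Big)p\ge0.605p,$$

which completes (12). Finally, (16) gives $p^{(m)}\le(b_m+\sigma_m/15)/0.9$. Substituting $R^{(m)}\preceq np^{(m)}I$ into (15) gives

$$-\frac\nu{60}I\preceq G-B^{(m)}\preceq\frac{11}9n(b_m+\sigma_m)I\preceq\frac23\nu I.$$

This is (11). □

We next follow $R$ through a sequence of greedy choices. Let $\theta_0\ge\theta_1\ge\dots>0$, let $i_0,i_1,\dots$ be indices, and fix $\delta>0$. Put

$$\beta_k=\delta(k+1)^2,\qquad \tau_k=n\beta_k\theta_k.$$

Let $D_k$ be diagonal, with $(D_k)_{ii}=1/\theta_t$ if $t\le k$ is the last time at which $i_t=i$, and $(D_k)_{ii}=0$ if there is no such time. Define

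$$R_k=R\Big(\frac{D_k}{n\beta_k}\Big),\qquad p_k=\max_i(R_k)_{ii},\qquad V_{a,k}=\max_{1\le m\le k-a+1}v_m\prod_{t=a+1}^{k+1-m}\tau_t.\tag{19}$$

**Theorem 2.2:** *Let $a\le k$ and $j=k-a+1$. Suppose that $\tau_k\le v_1$ and $(R_t)_{i_{t+1}i_{t+1}}\ge p_t/4$ for $a\le t\le k$. Then*

$$\prod_{t=a}^kp_t\le60^jV_{a,k},\qquad p_k\le480\,V_{a,k}^{1/j}.\tag{20}$$

**Proof:** Fix $w=n\beta_k$ and put $F_t=\det(I+KD_t/w)$. For $a\le t\le k$ and $i=i_{t+1}$, Lemma 2.1 gives

$$\frac{F_{t+1}}{F_t}=1+R(D_t/w)_{ii}\,\frac{\theta_{t+1}^{-1}-(D_t)_{ii}}w\ge\frac{R(D_t/w)_{ii}}{w\theta_{t+1}}\ge\frac{p_t}{4w\theta_{t+1}}.$$

Put $D'=D_{k+1}-D_a\succeq0$. By (10) and $R(D_a/w)\preceq K$,

$$\frac{F_{k+1}}{F_a}\le\det(I+KD'/w)=\sum_J\det K_{JJ}\prod_{i\in J}\frac{D'_{ii}}w.$$

Each nonzero entry of $D'$ is at most $1/\theta_t$ for a time $t\in\{a+1,\dots,k+1\}$, and different entries have different times. So there are at most $2^j$ nonzero terms. A term with $|J|=m$ is at most $v_m\prod_{t=k+2-m}^{k+1}(w\theta_t)^{-1}$. Hence

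$$\prod_{t=a}^kp_t\le8^j\max_{0\le m\le j}v_m\prod_{t=a+1}^{k+1-m}w\theta_t.$$

The term $m=0$ is at most the term $m=1$, because $w\theta_{k+1}\le\tau_k\le v_1$.

The geometric mean of $a+1,\dots,k+1$ is at least $((k+1)!)^{1/(k+1)}\ge(k+1)/\mathrm e$. Thus

$$\prod_{t=a}^k\beta_k/\beta_t\le\mathrm e^{2j}.\tag{21}$$

Since $w\theta_t=\tau_t\beta_k/\beta_t$ and $8\mathrm e^2<60$, the first bound follows. By (8) and (9), $p_k\le(\beta_k/\beta_t)p_t$ for $t\le k$. Multiplying over $a\le t\le k$ and using (21) proves the second bound. □

## 3. Damped Greedy SR1 algorithm with Trust Region

Global convergence needs only the following assumption.

**(A1)** The function $f$ is $C^2$ and bounded below, and $\|\nabla^2f(x)\|\le L$ for all $x$.

The subproblem and the trust ratio are

$$\min_{\|d\|\le\mu_k\|g_k\|}q_k(d)=g_k^{\mathrm T}d+\tfrac12d^{\mathrm T}B_kd,\qquad \rho_k=\frac{f(x_k)-f(x_k+d_k)}{-q_k(d_k)}.\tag{22}$$

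We require a feasible step $d_k$ such that

$$-q_k(d_k)\ge\tfrac12\|g_k\|^2\min\{\mu_k,1/(3L)\},\qquad g_k^{\mathrm T}d_k+d_k^{\mathrm T}B_kd_k\le0,\tag{23}$$

$$d_k=-B_k^{-1}g_k\quad\text{whenever this vector is feasible.}\tag{24}$$

**Algorithm: DG-SR1-TR**

**1. Initialization:** choose $x_0$, a matrix $A\succeq0$, a number $\delta>0$ and an index $i_0$. Set $\mu_0=1/L$ and start with an empty memory.

**2. Iteration:** for $k\ge0$, do the following.

- **2.1** Stop if $g_k=0$. Otherwise put $\theta_k=\min_{t\le k}\|g_t\|$ and $\beta_k=\delta(k+1)^2$.
- **2.2** Store the column $G_ke_{i_k}$ with its time $k$, replacing any older column with the same index.
- **2.3** Run the sweep on the stored columns, newest first. Take $h=\operatorname{diag}G_k$, and give a column read at time $t$ the tolerance $\beta_k\theta_t$.
- **2.4** If the sweep fails, set $B_k=LI$ and $i_{k+1}=i_k$. Otherwise set $i_{k+1}=\bar\imath$ and
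$$\tilde B_k=B^{(m)}+\max\{\nu,\delta\|g_k\|\}I.$$
In this case take $B_k=\tilde B_k$ if $g_k^{\mathrm T}\tilde B_kg_k\le3L\|g_k\|^2$, and $B_k=LI$ if not.
- **2.5** Compute $d_k$ and $\rho_k$. If $\rho_k\ge1/2$, set $x_{k+1}=x_k+d_k$ and $\mu_{k+1}=\min\{2\mu_k,(k+2)/L\}$. Otherwise set $x_{k+1}=x_k$ and $\mu_{k+1}=\mu_k/2$.

We make three comments.

1) Every $B_k$ is positive definite and satisfies $g_k^{\mathrm T}B_kg_k\le3L\|g_k\|^2$. The exact solution of (22) therefore satisfies (23) and (24). So does the rule that takes $-B_k^{-1}g_k$ when it is feasible and the Cauchy point otherwise.

2) Any $\delta>0$ is allowed. Neither a convexity constant nor a Lipschitz constant of the Hessian is an input.

3) In factored form, a sweep costs $O(nm^2)$ operations, where $m\le\min\{k+1,n\}$. For $m$ close to $n$, this exceeds the cost of one ordinary SR1 update. Our bounds count iterations and derivative evaluations.

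From now on we assume that the algorithm does not stop at a stationary point after finitely many steps.

**Theorem 3.1:** *Under* (A1), *we have $1/(6L)\le\mu_k\le(k+1)/L$, and every accepted step satisfies*

$$f(x_k)-f(x_{k+1})\ge\|g_k\|^2/(24L).\tag{25}$$

*Among iterations $t,\dots,k-1$, the rejected steps outnumber the accepted ones by at most $\log_2(6(t+1))$. Moreover, $g_k\to0$.*

**Proof:** Since $B_k\succeq0$, the actual reduction is at least $-q_k(d_k)-\frac L2\mu_k^2\|g_k\|^2$. By (23), $\mu_k\le1/(3L)$ implies $\rho_k\ge2/3$. Step 2.5 now gives the bounds on $\mu_k$, and (25) follows from (23).

With $N_+$ acceptances and $N_-$ rejections among iterations $t,\dots,k-1$, we have $1/(6L)\le\mu_k\le2^{N_+-N_-}(t+1)/L$. This proves the count, and shows that infinitely many steps are accepted. By (25), their gradients tend to zero. The gradient at a rejected iteration equals the gradient at the next accepted one. □

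The rates need two further assumptions.

**(A2)** The iterates have a limit point $x_*$. On a ball around $x_*$, the Hessian is $M$-Lipschitz and

$$0\le2\gamma\,(f(x)-f(x_*))\le\|\nabla f(x)\|^2$$

for some $0<\gamma\le L$. We put $\kappa=L/\gamma$ and $G_*=\nabla^2f(x_*)$.

**(A3)** The matrix $K=G_*-A$ is positive semidefinite and nonzero.

Under (A1), assumption (A2) holds for every strongly convex function with Lipschitz Hessian. The next lemma uses the standard finite-length arguments associated with the PL inequality; see [11,19].

**Lemma 3.1:** *Under* (A1) *and* (A2), *$x_k\to x_*$ and $\|g_k\|$ tends to zero at least geometrically. For some $C$ and all large $k$,*

$$\|g_k\|\le\sqrt\kappa\,\theta_k,\qquad \|x_k-x_*\|\le C(k+1)\theta_k,\tag{26}$$

*and a stationary point lies within distance $\|g_k\|/\gamma$ of $x_k$.*

**Proof:** Let the ball in (A2) have radius $2\varepsilon$. The gaps $E_k=f(x_k)-f(x_*)$ decrease to zero. If $\|x_k-x_*\|<\varepsilon$, then $x_k-g_k/L$ lies in that ball. Comparing its function value with $f(x_*)$ gives the upper bound in

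$$2\gamma E_k\le\|g_k\|^2\le2LE_k.\tag{27}$$

An accepted step from such a point satisfies $E_{k+1}\le(1-1/(12\kappa))E_k$ by (25). By (23), it also satisfies

$$E_k\ge\tfrac14d_k^{\mathrm T}B_kd_k\ge\tfrac14\min\{L,\delta\|g_k\|\}\|d_k\|^2.$$

Hence $\|d_k\|\le C_1E_k^{1/4}$ for a constant $C_1$. As long as the iterates remain within $\varepsilon$ of $x_*$, the path length from $x_k$ is therefore at most $C_2E_k^{1/4}$. Since $x_*$ is a limit point, some $k$ satisfies $\|x_k-x_*\|+C_2E_k^{1/4}<\varepsilon$. From that index on, the iterates stay in this neighborhood and converge to $x_*$. The count in Theorem 3.1 gives geometric decay.

For large $k$, the minimum defining $\theta_k$ is attained in this neighborhood. The first part of (26) then follows from (27) and the monotonicity of $E_k$.

Let $t_0<t_1<\cdots$ be the accepted iterations at or after $k$. Theorem 3.1 gives $t_j\le k+2j+\log_2(6(k+1))$. Therefore

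$$\|x_k-x_*\|\le\sum_{j\ge0}\frac{t_j+1}L\sqrt\kappa\,\Big(1-\frac1{12\kappa}\Big)^{j/2}\|g_k\|\le C(k+1)\theta_k.$$

Finally, consider the flow $\dot z=-\nabla f(z)$ from $x_k$. While it is in the ball of (A2) and $f(z)>f(x_*)$,

$$-\frac{d}{dt}\sqrt{f(z)-f(x_*)}\ge\sqrt{\gamma/2}\,\|\dot z\|.$$

Its length there is at most $\sqrt{2E_k/\gamma}\le\|g_k\|/\gamma$. For large $k$, it therefore stays in the ball and converges to a stationary point. □

The choice $A=0$ always satisfies (A3). Indeed, $G_*\succeq0$ at a local minimizer. If $G_*=0$, then (27) would hold near $x_*$ with $L$ replaced by $\gamma/2$, which forces $g_k=0$.

We now specify when the rates begin. Put

$$\Gamma=1320\,n/\gamma,\qquad \Lambda=4\Gamma L.$$

Let $k_*$ be an index such that the following conditions hold for every $k\ge k_*$.

- **(C1)** We have $k+1\ge3\kappa$ and $\|g_k\|\le\sqrt\kappa\,\theta_k$, and a stationary point lies within $\|g_k\|/\gamma$ of $x_k$.
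- **(C2)** We have $\|G_t-G_*\|\le\beta_k\theta_t/30$ for all $t\le k$. Also $\|\nabla^2f(z)-G_*\|\le\beta_k\theta_k/30$ whenever $\|z-x_k\|\le3\|g_k\|/\gamma$.
- **(C3)** We have $\tau_k=n\beta_k\theta_k\le v_1/\Lambda^2$.

Set $k_0=k_*+\lceil\log_2(18\kappa)\rceil$.

**Lemma 3.2:** *Under* (A1)–(A3), *such an index exists. If $f$ is $\gamma$-strongly convex and its Hessian is $M$-Lipschitz on $\mathbb R^n$, one can take*

$$k_0\le c\,\kappa\ln\Big(2n\kappa\Big(1+\frac{\delta\|g_0\|}{v_1}\Big)\Big)+c\Big(\frac{M\sqrt\kappa}{\gamma\delta}\Big)^{1/2},\tag{28}$$

*where $c$ is an absolute constant.*

**Proof:** Lemma 3.1 gives (C1) and (C3) for large $k$. It also gives $\|G_t-G_*\|\le C'(t+1)\theta_t$ for large $t$. Since every $\theta_t$ is positive, enlarging $C'$ makes this true for all $t$. The Hessians in the second part of (C2) differ from $G_*$ by $O((k+1)\theta_k)$. As $\beta_k/(k+1)\to\infty$, (C2) follows.

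In the strongly convex case, (27) holds at every iterate and $\|x_t-x_*\|\le\sqrt{2E_t/\gamma}\le\theta_t/\gamma$. Thus (C1) holds once $k+1\ge3\kappa$, and (C2) holds once $\beta_k\ge120M\sqrt\kappa/\gamma$. At least $(k-3)/2$ of the first $k$ steps are accepted, so

$$\tau_k\le n\delta(k+1)^2\sqrt\kappa\,\|g_0\|\,\mathrm e^{-(k-3)/(48\kappa)}\le c'n\delta\kappa^{5/2}\|g_0\|\,\mathrm e^{-k/(96\kappa)},\tag{29}$$

with $c'$ absolute. Solving for (C3) gives (28). □

For $\delta\ge M/L$, the last term in (28) is at most $c\kappa^{3/4}$. In [1], the same constant $L$ bounds both Lipschitz constants, so $\delta=1$ is such a choice.

Our main estimate uses the quantity $V_{a,k}$ from (19).

**Theorem 3.2:** *Assume* (A1)–(A3). *For $k_0\le a\le k$ and $j=k-a+1$, the iterates of DG-SR1-TR satisfy*

$$\|g_{k+1}\|\le\Gamma^jV_{a,k}\,\|g_a\|,\qquad \|g_{k+1}\|\le8\Gamma\,V_{a,k}^{1/j}\,\|g_k\|.\tag{30}$$

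**Proof:** Let $k\ge k_*$. By (C2) and (C3), Theorem 2.1 applies with $G=G_*$ and $R=R_k$. Write $\nu_k$ for the correction returned by the sweep. By (12) and (C1), $\nu_k\ge2\beta_k\theta_k\ge\delta\|g_k\|$. Thus $\tilde B_k=B^{(m)}+\nu_kI\succeq\nu_kI$.

Let $H$ be any average of Hessians over the ball of radius $3\|g_k\|/\gamma$ around $x_k$. By (C2), $\|H-G_*\|\le\nu_k/60$, so (11) gives

$$\frac{19}{60}\nu_kI\preceq\tilde B_k-H\preceq\frac{31}{30}\nu_kI.\tag{31}$$

By (C1), $g_k=Hy$ for such an average and some $y$ with $\|y\|\le\|g_k\|/\gamma$. Hence

$$\|\tilde B_k^{-1}g_k\|=\|y-\tilde B_k^{-1}(\tilde B_k-H)y\|\le\frac{61}{30}\,\frac{\|g_k\|}\gamma.\tag{32}$$

Condition (24) implies $\|d_k\|\le\|B_k^{-1}g_k\|$. If $B_k=\tilde B_k$, then (31) and (32) show that $B_k$ dominates the Hessian along the step. The same is true if $B_k=LI$. So $\rho_k\ge1$ for every $k\ge k_*$, and

$$\mu_k\ge\min\{2^{k-k_*}/(6L),\ (k+1)/L\}.$$

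For $k\ge k_0$ this is at least $3/\gamma$, and therefore $d_k=-B_k^{-1}g_k$.

Let $k\ge k_0$. If $B_k=\tilde B_k$, then $g_{k+1}=(H-\tilde B_k)d_k$, where $H$ is the average along the step. By (31) and (32), $\|g_{k+1}\|\le2.2\,\nu_k\|g_k\|/\gamma$. Otherwise the curvature test in step 2.4 has failed, so (11) gives $\nu_k>L\ge\gamma$. The same bound then follows from $\|g_{k+1}\|\le2\|g_k\|$. In both cases, (12) yields

$$\|g_{k+1}\|\le\frac{22n}\gamma\,p_k\|g_k\|.$$

The hypotheses of Theorem 2.2 hold by (12) and (C3). Substituting (20) proves (30). □

Two consequences of the definitions will be useful. Since $K\preceq G_*\preceq LI$, we have $v_m\le L^m$. Also $\beta_{k+1}/\beta_a\le4^j$ and $\|g_a\|\le\sqrt\kappa\,\theta_a\le\Lambda\theta_a$. The first bound in (30) therefore gives the closed recursion

$$\tau_{k+1}\le\Lambda\,\tau_a\,(4\Gamma)^jV_{a,k}.\tag{33}$$

We first solve it using only the rank of $K$.

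**Theorem 3.3:** *Assume* (A1)–(A3), *and let $r=\operatorname{rank}K$. Then*

$$\|g_k\|\le\frac\gamma\delta\,\Lambda^{-\omega_r^{\,k-k_0-2r-1}}\qquad(k\ge k_0),\tag{34}$$

$$\frac{\|g_{k+1}\|}{\|g_k\|}\le2\Lambda^{\,1-\omega_r^{\,k-k_0-3r}/(r+1)}\qquad(k\ge k_0+r).\tag{35}$$

*The order is exact: for some $C>0$ and all large $k$, $\|g_k\|\ge\exp(-C\omega_r^k)$.*

**Proof:** Write $\omega=\omega_r$ and $\zeta_t=4\Gamma\tau_t$. By (C3), $\zeta_t\le1/\Lambda$ for $t\ge k_0$. Since $v_m=0$ for $m>r$, whenever $j\ge r$ we have

$$(4\Gamma)^jV_{a,k}\le\max_{1\le m\le r}\Lambda^m\prod_{t=a+1}^{k+1-m}\zeta_t=\Lambda^r\prod_{t=a+1}^{k+1-r}\zeta_t.\tag{36}$$

Put $y_t=\log_\Lambda(1/\zeta_t)\ge1$. Taking $a=k_0$ in (33) and (36) gives

$$y_k\ge\sum_{t=k_0}^{k-r}y_t-(r+1)\qquad(k\ge k_0+r).$$

Let $k'=k_0+r+2$. Bounding the first $r+2$ terms below by one, we obtain $y_k\ge1+\sum_{t=k'}^{k-r}y_t$ for $k\ge k'+r$.

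We claim that $y_k\ge\omega^{k-k'-r+1}$ for all $k\ge k_0$. For $k<k'+r$, the exponent is nonpositive and the claim is clear. For larger $k$, induction and $\omega^{r-1}(\omega-1)=1$ give

$$y_k\ge1+\omega^{1-r}\,\frac{\omega^{k-r-k'+1}-1}{\omega-1}=\omega^{k-k'-r+1}.$$

By (C1), $\|g_k\|\le(k+1)^2\theta_k\le(\gamma/\delta)\zeta_k$, which proves (34).

Now take $a=k-r$ in (30) and (36). The residual ratio is at most $2(\Lambda^r\zeta_{k+1-r})^{1/(r+1)}$, and (35) follows.

For the lower bound, the same choice of $a$ in (20) shows that $p_k\to0$, and hence $\nu_k\to0$. For large $k$, we therefore have $B_k=\tilde B_k$ and $\|B_k\|\le2L$. By (35), we also have $\theta_k=\|g_k\|$ for large $k$. The lower bounds in (31) and (12) give

$$\|g_{k+1}\|\ge\frac{\nu_k}{8L}\|g_k\|\ge\frac{\|R_k\|}{8L}\|g_k\|.$$

Write $K=Q\Sigma Q^{\mathrm T}$, where $Q$ has $r$ orthonormal columns and $\Sigma=\operatorname{diag}(s_1,\dots,s_r)$. Then

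$$R_k=Q\big(\Sigma^{-1}+Q^{\mathrm T}D_kQ/(n\beta_k)\big)^{-1}Q^{\mathrm T}.$$

There is a unit vector $y$ such that $Qy$ vanishes at the at most $r-1$ indices $i_{k-r+2},\dots,i_k$. All other diagonal entries of $D_k$ are at most $1/\theta_{k-r+1}$. Testing the matrix in parentheses on $y$ gives

$$\|R_k\|\ge\Big(\frac1{s_r}+\frac1{n\beta_k\theta_{k-r+1}}\Big)^{-1}.$$

Consequently, $\|g_{k+1}\|\ge c\|g_k\|\|g_{k-r+1}\|$ for some $c>0$ and all large $k$. The numbers $Y_k=-\ln(c\|g_k\|)$ satisfy $Y_{k+1}\le Y_k+Y_{k-r+1}$. Induction with (3) gives $Y_k=O(\omega^k)$. □

A matrix of full rank can still have rapidly decaying eigenvalues. The last theorem covers this case.

**Theorem 3.4:** *Assume* (A1)–(A3). *Let $S\ge L$ and $1\ge\phi_1\ge\phi_2\ge\dots>0$, with $\phi_{i+l}\ge\phi_i\phi_l$ for all $i,l$. Suppose that $s_i\le S\phi_i$ for $i\le n$. Put $\Lambda_S=4\Gamma S$, and choose $k_1\ge k_0$ such that $\tau_t\le S\phi_{16}\Lambda_S^{-16}$ for all $t\ge k_1$. Then, for every $j\ge1$,*

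$$\frac{\|g_{k_1+j}\|}{\|g_{k_1+j-1}\|}\le2\Lambda_S\Big(\prod_{i=1}^j\phi_{\lceil i/2\rceil}\Big)^{1/j}.\tag{37}$$

*The right side is at most $2\Lambda_S\eta^{j/4}$ if $\phi_i=\eta^i$ with $0<\eta<1$. It is at most $2\Lambda_S(2\mathrm e/j)^\alpha$ if $\phi_i=(i+1)^{-\alpha}$ with $\alpha>0$.*

**Proof:** The index $k_1$ exists because $\tau_t\to0$. We show by induction that $\tau_{k_1+j}\le S\phi_j$ for $j\ge1$. Suppose this holds for all smaller positive indices. By (4) and (19),

$$V_{k_1,k_1+j-1}\le S^j\max_{1\le m\le j}\ \prod_{i=1}^m\phi_i\prod_{i=1}^{j-m}\phi_i\le S^j\prod_{i=1}^j\phi_{\lceil i/2\rceil}.\tag{38}$$

The last step takes the $j$ largest entries of the list $\phi_1,\phi_1,\phi_2,\phi_2,\dots$.

If $j\le16$ or $\phi_j\ge\Lambda_S^{-16}$, the induction claim follows from the choice of $k_1$. Suppose neither holds. For $l\le j$, the assumptions on $\phi$ give $\phi_l^{\lceil j/l\rceil}\le\phi_j$, and so $\phi_l\le\phi_j^{l/(2j)}$. Since $\sum_{i\le j}\lceil i/2\rceil\ge j^2/4$, the last product in (38) is at most $\phi_j^{j/8}$. Using (33) and $\Lambda\tau_{k_1}\le S$, we get

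$$\tau_{k_1+j}\le S\Lambda_S^j\phi_j^{j/8}\le S\phi_j^{j/16}\le S\phi_j.$$

This completes the induction. Thus (38) holds for every $j$, and (30) gives (37). The two special cases follow from $\sum_{i\le j}\lceil i/2\rceil\ge j^2/4$ and $\prod_{i\le j}(\lceil i/2\rceil+1)\ge j!/2^j\ge(j/(2\mathrm e))^j$. □

In the strongly convex case, (29) shows that $k_1$ can be chosen to satisfy a bound of the form (28), with the additional term $c\kappa\ln(S/(L\phi_{16}))$.

**Corollary 3.1:** *Assume* (A1)–(A3) *and $n\ge2$. Theorem 3.4 always applies with $S=16L$ and $\phi_i=(1-1/n)^{2i}$, and gives*

$$\|g_{k_1+j}\|\le32\Lambda\,(1-1/n)^{j/2}\,\|g_{k_1+j-1}\|.$$

**Proof:** For $i\le n$ we have $\phi_i\ge1/16$, so $s_i\le L\le S\phi_i$. □

Thus the rate (2) holds for DG-SR1-TR with an explicit constant, without any information on the spectrum.

## 4. Examples

The following examples are analytical; we report no numerical experiments.

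**Approximation from above.** Let $L\ge2\gamma$, $x_0=(1,\dots,1)$ and

$$f(x)=\frac L2x_1^2+\frac\gamma2\sum_{i\ge2}x_i^2.$$

Consider a Greedy SR1 method that starts from $B_0=LI$, updates one coordinate per iteration, and corrects by multiplying $B_k$ by a factor of at least one, as in [1,2,3]. Its matrices remain diagonal. For $k\le n-2$, some coordinate $i\ge2$ has not yet been updated, and its diagonal entry has always been at least $L$. Each unit step or exact Trust Region step multiplies this coordinate of the iterate by at least $1-1/\kappa$. Hence

$$\|g_k\|\ge\gamma(1-1/\kappa)^k\qquad(k\le n-2).$$

The dependence on $n$ is therefore a property of those algorithms. For DG-SR1-TR with $A=\gamma I$ and $\delta=1$, we have $r=1$. Theorem 3.3 gives order two after $O(\kappa\ln(n\kappa))$ iterations.

**The log-sum-exp function.** The test problem of [1] is

$$f(x)=\ln\sum_{j=1}^m\mathrm e^{\langle c_j,x\rangle-b_j}+\frac12\sum_{j=1}^m\langle c_j,x\rangle^2+\frac12\|x\|^2.$$

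With $A=I$, the matrix $K$ is positive semidefinite and its range is the span of the vectors $c_j$. Hence $r\le\min\{m,n\}$. For the size $n=250$, $m=50$ used in [1], the order is at least $\omega_{50}\approx1.059$, while $\omega_{250}\approx1.017$. This guaranteed order does not decrease when $n$ grows.

**Non-isolated minimizers.** Let $f=\frac12\|F\|^2$ satisfy (A1), where $F:\mathbb R^n\to\mathbb R^r$ is $C^3$ and $r<n$. Suppose that a limit point is a zero of $F$ at which the Jacobian has full row rank. Then (A2) holds, the nearby minimizers form a manifold of dimension $n-r$, and $G_*$ has rank $r$. With $A=0$, the method converges Q-superlinearly with R-order $\omega_r$. It needs neither the value of $r$ nor access to $F$.

## 5. Conclusion

Damped SR1 updates, applied from the newest column to the oldest, give a Trust Region method whose explicit rate follows the rank and spectrum of $\nabla^2f(x_*)-A$. Under (A1)–(A3), the residual ratios decay doubly exponentially and the R-order is exactly $\omega_r$, also at non-isolated minimizers of nonconvex functions. These results concern the modified method, and the starting index is bounded in terms of the problem data only in the strongly convex case. We have not removed the factor $n$ from $\Gamma$, and we leave open how to learn a good matrix $A$ during the iteration.
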